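\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\title[Long Wishart type products in total variation]
{Total variation distance between long Wishart type products and Gaussian products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare Wishart type products $BB^*$, where $B=X_1\ldots X_p$, with their counterparts built from independent complex Gaussian matrices. The factors are consecutive $N\times N$ blocks above the diagonal of finitely many independent $n\times n$ Hermitian matrices with Haar eigenvectors and deterministic, bounded, standardized spectra, where $n=(p+1)N$ and $p\geq n^{\varepsilon}$. If all blocks come from one matrix, we show that the total variation distance equals $\erf(s/\sqrt8)+o(1)$, where $s^2$ is an explicit weighted sum of squares of even free cumulants. When the fourth free cumulant has a nonzero limit, the transition takes place at $N\asymp n^{1/3}$. For several matrices, the formula holds with $s$ computed from labeled closed walks counted by their peaks, provided that the contributions of these walks do not cancel by more than a factor $p^{1/20}$. We also exhibit products which are asymptotically Gaussian although the joint law of their factors is asymptotically singular with respect to the Gaussian one.
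\end{abstract}
\maketitle

\section{Introduction}

The singular values of long products of independent random matrices are well understood for many invariant ensembles. Their Lyapunov exponents, global fluctuations and local statistics have been computed (see, for instance, [9, 10, 15, 17]). Less is known about dependent factors, although there are solvable models with two coupled matrices [1].

A large class of products with dependent factors was introduced by Lenczewski and Sa{\l}apata [14]. One cuts independent Hermitian random matrices $Y(u)$ into blocks, chooses {\it labels} $u_1,\ldots,u_p$, and sets
$$
B=X_1X_2\ldots X_p,
$$
where $X_j$ is the block of $Y(u_j)$ in position $(j,j+1)$. For fixed $p$, they expressed the limit moments of the {\it Wishart type product} $BB^*$ through the even free cumulants $r_{2m}(u)$ of $Y(u)$. In general, these moments differ from those of $B_0B_0^*$, where $B_0$ is a product of independent Gaussian matrices.

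In this paper we ask whether the difference survives when the same matrices are cut into more and more blocks. There are two competing effects: each factor becomes closer to a Gaussian matrix, but the number of factors grows. We measure the difference by the total variation distance, which takes into account every statistic of the singular values.

Earlier results of this kind concern entries rather than products. Jiang [12] determined which corners of a Haar orthogonal matrix are asymptotically Gaussian. Meckes and Meckes [16] proved Wasserstein bounds for linear functionals of a Haar conjugated matrix. For Wishart matrices, the total variation threshold was found in [5, 13], the critical window in [19], and a sequence of further transitions in [6]. The work closest to ours is that of Brennan, Bresler and Huang [4] on subsets of entries of a Wishart matrix, whose count of four-cycles already suggests the exponent $1/3$ found below. However, the distance between the factors only bounds the distance between the products from above. Our main task is to find out how much information is lost in the multiplication.

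We take finitely many independent $n\times n$ matrices $Y(u)$ with Haar distributed eigenvectors and deterministic, uniformly bounded spectra of mean zero and variance one. The blocks are $N\times N$, where $n=(p+1)N$ and $p\geq n^{\varepsilon}$, and we put $M=\lceil1/\varepsilon\rceil+1$. If all blocks are taken from one matrix, we prove that
$$
\TV(BB^*,B_0B_0^*)=\erf\Big(\frac{s}{\sqrt8}\Big)+o(1),\qquad
s^2\sim pN^2\sum_{m=2}^{M}\frac{r_{2m}^2}{2m\,(p+1)^{2m-2}}.
$$
In particular, if $r_4$ has a nonzero limit, the product is asymptotically Gaussian if and only if $N^3/n\to0$. If the first nonvanishing even cumulant after $r_2$ is $r_{2m}$, and it has a nonzero limit, the transition moves to $N\asymp n^{(2m-3)/(2m-1)}$.

For arbitrary labels, the answer is given by a polynomial $h$ which counts labeled closed walks by their peaks. We have
$$
s^2=\frac{N^2}{p}\int_0^1h(t)^2(1-t)\,dt,
$$
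and the formula for the distance holds whenever $\sigma=O(p^{1/20}(1+s))$. Here $\sigma$, defined in Section 2, is the size which $s$ would have without cancellations. Behind this formula lies a description of the whole distribution. If $\sigma=O(p^{1/20})$, the Cholesky factor of $B^*B$ is close in total variation to that of $B_0^*B_0$ with its $l$th row multiplied by $\exp\big(\frac12h(\frac{l-1}{N})\big)$. Cancellations do occur. We give an example in which the distance between the products tends to zero while the distance between the tuples of factors tends to one.

The proof begins with an auxiliary estimate for the joint density of the blocks. It uses localized Malliavin integration by parts (see [3]), the cumulant recursion of Nourdin and Peccati [18], and the matrix concentration inequality of Huang and Tropp [11]. We then make all factors triangular, as is usual in the study of Lyapunov exponents (cf. [17]). The main observation is that the product forgets the entries far from the diagonal in all but the last few triangular factors, while the remaining entries are distributed, up to a deterministic rescaling, almost as in the Gaussian case.

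The paper is organized as follows. Section 2 introduces the walks and the polynomial $h$. Section 3 treats the density of the blocks, and Section 4 the triangular factors. The main theorems are proved in Section 5. Section 6 applies them to blocks of one matrix, and Section 7 to blocks of several matrices.

We write $[k]=\{1,\ldots,k\}$ and $\tr=\frac1n\Tr$. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\KL$ is the relative entropy. The notation $a\prec b$ means that $a\leq(\log n)^Cb$. A quantity is {\it negligible} if it is $O(n^{-k})$ for every $k$, and an event is {\it typical} if its complement has negligible probability. We always assume that $n$ is large.

\section{Combinatorics of closed walks}

The following assumptions are made throughout.
\begin{enumerate}
\item[(A1)] $\mathcal U$ is a fixed finite set and $Y(u)=U(u)A(u)U(u)^*$ for $u\in\mathcal U$, where the $U(u)$ are independent $n\times n$ Haar unitary matrices.
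\item[(A2)] Each $A(u)$ is deterministic and Hermitian, with $\tr A(u)=0$, $\tr A(u)^2=1$ and $\|A(u)\|\leq C_0$.
\item[(A3)] $n=(p+1)N$ and $p\geq n^\varepsilon$ for a fixed $\varepsilon\in(0,1)$.
\end{enumerate}
The matrices, the numbers $p,N$ and the labels $u_1,\ldots,u_p$ may depend on $n$ in any way. Constants $C$ depend only on $|\mathcal U|$, $C_0$, $\varepsilon$ and the orders of the derivatives involved. By $r_k(u)$ we denote the free cumulants of the empirical spectral distribution of $A(u)$. The matrix $B_0$ is the product of $p$ independent $N\times N$ matrices with i.i.d. centered complex Gaussian entries of variance $1/n$.

We set $d=N/n=1/(p+1)$, $M=\lceil1/\varepsilon\rceil+1$ and
$$
\theta=\sum_{m=2}^Md^{m-1}\max_{u}|r_{2m}(u)|,\qquad \sigma=\sqrt p\,N\theta .
$$
Note that $\theta\leq C/p$.

A {\it walk} is a sequence in $[p+1]$ with steps $\pm1$. A step between $j$ and $j+1$, in either direction, carries the label $u_j$. A walk $\omega$ is {\it adapted} if all its steps carry the same label, denoted $u_\omega$. Let $\mathcal W_m$ be the set of adapted closed walks of length $2m$, each with a distinguished starting point. Such walks are the colorings of single blocks of the adapted partitions in [14]. A {\it peak} is an up step followed by a down step, and $v(\omega)$ is the number of peaks of $\omega\in\mathcal W_m$, counted cyclically.

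\begin{Definition}
{\rm We define the polynomial $h$ and the number $s\geq0$ by
\begin{align*}
h(t)&=-\frac{\partial}{\partial t}\sum_{m=2}^M\frac{d^{m-1}}{2m}\sum_{\omega\in\mathcal W_m}r_{2m}(u_\omega)\,(-t)^{v(\omega)}(1-t)^{m-v(\omega)},\\
s^2&=\frac{N^2}{p}\int_0^1h(t)^2(1-t)\,dt .
\end{align*}
Since $|\mathcal W_m|\leq Cp$, we have $s\leq C\sigma\leq CN/\sqrt p$.}
\end{Definition}

This polynomial will arise from a recursion of the kind which computes moments of triangular operators [8]. We encode the up and down steps by noncommuting letters $x$ and $x^*$. The {\it balanced part} $\mathsf F_0$ of a formal series $\mathsf F$ consists of the words with equally many letters of both kinds. The equation
\begin{equation}\tag{2.1}
\mathsf G=1+\Big(\sqrt{1-t}\,(x+x^*)-x\Big(\int_0^t\mathsf G_0\Big)x^*-x^*\Big(\int_t^1\mathsf G_0\Big)x\Big)\mathsf G
\end{equation}
determines, by induction on the length of words, a series $\mathsf G$ whose coefficients are functions of $t\in[0,1]$. Let $g_\omega(t)$ be the coefficient of the word of a walk $\omega$. For $j\in[p]$, put
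$$
b_j(t)=\frac1{\sqrt{1-t}}\sum_{m=2}^Md^{m-1}r_{2m}(u_j)\sum_\omega g_\omega(t),
$$
where $\omega$ runs over the adapted walks of length $2m-1$ from $j$ to $j+1$.

\begin{Lemma}
Each $b_j$ is a polynomial of bounded degree with coefficients $O(\theta)$, and $b_1+\ldots+b_p=h$.
\end{Lemma}
\noindent{\it Proof.}
Let $y=1-t$ and let a prime denote the derivative in $y$. Define two series by
$$
\mathsf K=(1-\mathsf P)^{-1},\qquad \mathsf P=x(y\mathsf K-1)x^*.
$$
By induction, $\mathsf K$ is the sum of all Dyck words and $\mathsf P$ is the sum of the primitive ones, where a word of length $2m$ with $v$ peaks has the coefficient $(y-1)^vy^{m-v}$. We claim that
\begin{equation}\tag{2.2}
\mathsf G=(1-\sqrt y\,\mathsf Kx)^{-1}\,\mathsf K\,(1-\sqrt y\,x^*\mathsf K)^{-1}.
\end{equation}
The balanced part of the right-hand side is $\sum_{i\geq0}y^i(\mathsf Kx)^i\mathsf K(x^*\mathsf K)^i$, the unique solution of $\mathsf F=\mathsf K+y\mathsf Kx\mathsf Fx^*\mathsf K$. Since $\mathsf K'=\mathsf K\mathsf P'\mathsf K$, this solution is $(y\mathsf K)'$. As $\mathsf K=1$ at $y=1$, its integrals over $[0,t]$ and $[t,1]$ are $1-y\mathsf K$ and $y\mathsf K$. The inverse of the right-hand side of (2.2) equals
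$$
1-\sqrt y\,(x+x^*)+x(1-y\mathsf K)x^*+x^*(y\mathsf K)x,
$$
so (2.1) is satisfied and the claim follows.

By (2.2), the balanced part of $y^{-1/2}\mathsf Gx^*$ is $\mathsf Kx\mathsf G_0x^*=\mathsf K\mathsf P'$. This has polynomial coefficients, which gives the first assertion. Appending a down step closes a walk from $j$ to $j+1$. Hence
$$
\sum_jb_j=\sum_{m=2}^Md^{m-1}\sum_{\omega\in\mathcal W_m}r_{2m}(u_\omega)\,[\omega](\mathsf K\mathsf P'),
$$
where $[\omega]$ extracts the coefficient of the word of $\omega$. The set $\mathcal W_m$ is invariant under rotations, so we may average each coefficient over the $2m$ rotations of its word. The series $\mathsf K\mathsf P'$ and $(\sum_{i\geq1}\mathsf P^i/i)'$ have the same averages. If $\omega$ visits its minimum $i$ times in one period, exactly $i$ rotations are Dyck words, and each of them is a product of $i$ primitive words. The average is therefore $\frac1{2m}\big((y-1)^{v(\omega)}y^{m-v(\omega)}\big)'$, as required.
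\hfill$\blacksquare$

\section{Joint density of the blocks}

Let $\mathbb H$ be the Euclidean space of Hermitian $n\times n$ matrices with $\langle F,F'\rangle=\Tr FF'$. We identify a tuple $z=(z_1,\ldots,z_p)$ of complex $N\times N$ matrices with the element of $\mathbb H$ which has $z_j$ in block $(j,j+1)$, $z_j^*$ in block $(j+1,j)$, and zeros elsewhere. These elements form a subspace $V=\bigoplus_uV_u$ of dimension $2pN^2$, where $V_u$ collects the blocks with $u_j=u$. Let $\Pi_u$ be the orthogonal projection onto $V_u$.

We compare $Z=(\sqrt nX_1,\ldots,\sqrt nX_p)$ with a standard Gaussian vector $G$ in $V$, whose law is denoted $\gamma$. The blocks of $G$ have i.i.d. standard complex Gaussian entries. Hence $\|G\|\prec\sqrt N$, both typically and in every $L^k$. Define the Wick polynomials
$$
Q_{u,m}(z)=\frac{r_{2m}(u)}{2m\,n^{m-1}}\,\E\Tr(\Pi_uz+i\Pi_uG)^{2m},\qquad
Q=\sum_{u}\sum_{m=2}^MQ_{u,m}.
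$$
The polynomial $Q_{u,m}$ lies in the Wiener chaos of order $2m$. With the Gaussian divergence $\nabla^*F=\langle z,F\rangle-\operatorname{div}F$, this gives
\begin{equation}\tag{3.1}
\nabla^*\nabla^{k+1}Q_{u,m}=(2m-k)\nabla^kQ_{u,m}.
\end{equation}
Our aim in this section is to show that the logarithmic gradient of the density of $Z$ with respect to $\gamma$ is close to $\nabla Q$.

Let $(E_a)$ be an orthonormal basis of $V$, or of one $V_u$, and let $(H_\alpha)$ be one of $\mathbb H$. Then $\sum_aE_a^2\leq2N$ and $\sum_\alpha H_\alpha FH_\alpha=(\Tr F)I$.

\begin{Lemma}
Let $w$ be a product, in any order, of fixed matrices $F,F_1,F_2,\ldots$, of $e$ letters running over $(E_a)$, and of $k$ letters running over $(H_\alpha)$. Summing over all letters independently, we have
$$
\sum|w|^2\leq(2N)^en^k|F|^2\prod_i\|F_i\|^2 .
$$
The same bound holds for $\sum|\Tr w|^2$ with any one of the factors $2N$ or $n$ omitted.
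\end{Lemma}
\noindent{\it Proof.}
Remove the factors from both ends of $w$ until $F$ remains, using $\sum_a|E_aw'|^2\leq2N|w'|^2$ and $\sum_\alpha|H_\alpha w'|^2=n|w'|^2$. For the trace, first rotate the chosen letter to the front and apply Bessel's inequality.
\hfill$\blacksquare$\\

In particular, $|\nabla^{2m}Q_{u,m}|\leq C\sigma$. Moreover, if $k\geq2$ and $\nabla^kQ_{u,m}(z)$ is viewed as an operator from $V$ to $V^{\otimes(k-1)}$, then
\begin{equation}\tag{3.2}
\|\nabla^kQ_{u,m}(z)\|\prec\theta\qquad\text{whenever }\|z\|\prec\sqrt N .
\end{equation}

Until the statement of Proposition 3.1, and again in its proof, we fix a label $u$ and write $Y,V,Z,r_k,Q_m$ for $Y(u),V_u,\Pi_uZ,r_k(u),Q_{u,m}$. For a smooth function $F$ of $Y$ with values in a Euclidean space, put
$$
D_\alpha F=\frac1{\sqrt{2n}}\frac{\partial}{\partial\tau}\Big|_{\tau=0}F(e^{i\tau H_\alpha}Ye^{-i\tau H_\alpha}),\qquad
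DF=\sum_\alpha H_\alpha\otimes D_\alpha F .
$$
The Laplacian $L=D^*D=-\sum_\alpha D_\alpha^2$ of the unitary group commutes with each $D_\alpha$. Its nonzero eigenvalues are at least $1/2$, and $LY^k=Y^k-\tr Y^k$.

Let $\|F\|_k$ be the $L^2$ norm of $(1+L)^{k/2}F$. Since $\E|D^jF|^2=\E\langle F,L^jF\rangle$, the square of this norm is equivalent to $\sum_{j\leq k}\E|D^jF|^2$. The operator $D(1+L)^{-1/2}$ is a contraction commuting with $L$, so $\|D^*F\|_k\leq\|F\|_{k+1}$. None of these constants depends on the target space of $F$.

Let $J=DZ$, viewed as the operator $V\to\mathbb H$ given by $JT=\frac i{\sqrt2}[Y,T]$, and let $\Sigma=J^*J$. Then $D(\phi(Z))=J\nabla\phi(Z)$ and $D^*J=LZ=Z$. Thus $\E\Sigma$ is the covariance of $Z$, which equals $\frac{n^2}{n^2-1}I$ by unitary invariance.

\begin{Lemma}
For every fixed $k\geq1$, we have $\|D^{k-1}J\|\leq C$ and $\|D^k\Sigma\|\leq C\sqrt d$, where both are viewed as operators defined on $V$. Typically, $\|\Sigma-I\|\prec\sqrt d$ and $\|Z\|\prec\sqrt N$.
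\end{Lemma}
\noindent{\it Proof.}
Each derivative inserts one letter $H_\alpha$ and a factor $(2n)^{-1/2}$. The first bound follows from the first part of Lemma 3.1 with $F=T$. For the second, apply the trace version to the derivatives of
$$
\langle E_a,\Sigma T\rangle=\tfrac12\Tr E_a[Y,[Y,T]],
$$
omitting one factor $n$.

By [11, Theorem 2.7], a self-adjoint $k\times k$ matrix function $F$ with $\|\sum_\alpha(D_\alpha F)^2\|\leq v$ satisfies
$$
\mathbb P(\|F-\E F\|\geq\lambda\sqrt{2v})\leq6ke^{-\lambda}.
$$
We use this with $\lambda=\log^2n$. For $F=\Sigma$ we can take $v=Cd$. For $F=Z$ we have $\sum_\alpha(D_\alpha Z)^2=\sum_{a,b}\Sigma_{ab}E_aE_b\leq2N\|\Sigma\|$.
\hfill$\blacksquare$\\

Following [18], define $V^{\otimes k}$-valued functions by
$$
\Sigma_1=Z,\qquad \widehat\Sigma_k=L^{-1}(\Sigma_k-\E\Sigma_k),\qquad\Sigma_{k+1}=J^*D\widehat\Sigma_k ,
$$
with the new argument placed last. Thus $\Sigma_2=\Sigma$. Let $\chi$ be a smooth scalar function of $Y$, and let $\phi:V\to V$ be smooth and evaluated at $Z$. Repeated integration by parts gives
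\begin{equation}\tag{3.3}
\begin{aligned}
\E\chi\langle Z,\phi\rangle={}&\sum_{k=2}^{2M}\E\chi\langle\E\Sigma_k,\nabla^{k-1}\phi\rangle+\E\chi\langle\Sigma_{2M+1},\nabla^{2M}\phi\rangle\\
&+\sum_{k=1}^{2M}\sum_\alpha\E\,(D_\alpha\chi)\langle D_\alpha\widehat\Sigma_k,\nabla^{k-1}\phi\rangle .
\end{aligned}
\end{equation}

\begin{Lemma}
For $k\leq2M+1$, the functions $\Sigma_k,\widehat\Sigma_k$ and their derivatives of fixed order are pointwise $O(n^C)$. For fixed $j$, we have $\|\Sigma_{2M+1}\|_j\leq Cd$. For $2\leq k\leq2M$, the symmetrization of $\E\Sigma_k$ in its last $k-1$ arguments is within Euclidean distance $C\sqrt d$ of $I$ if $k=2$, of $0$ if $k$ is odd, and of $\nabla^{2m}Q_m/(2m-1)!$ if $k=2m\geq4$.
\end{Lemma}
\noindent{\it Proof.}
By a monomial of order $k$ we mean a product of normalized traces of words in $Y,T_1,\ldots,T_k$ such that each $T_i$ occurs once, each trace contains some $T_i$, and the total degree in $Y$ is at most $k$. Traces of powers of $Y$ are bounded constants and are treated as coefficients. A {\it run} is a maximal cyclic string of letters $Y$ in a trace.

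Apply $L$ to a monomial. Two derivatives on the same run $Y^a$ replace it by $Y^a-\tr Y^a$. Derivatives on two runs of one trace split that trace in two. Derivatives on runs of different traces merge them and produce a factor $n^{-2}$. Thus, up to $O(n^{-2})$, the operator $L$ multiplies the monomial by its number of runs, and adds monomials with more traces, or with as many traces and fewer runs.

On the formal span of the monomials, modulo those free of $Y$, the operator $L$ is therefore a triangular matrix with positive integer diagonal, plus $O(n^{-2})$. It follows that every monomial has the form $L\widehat F+F_0$, where $\widehat F$ and $F_0$ are combinations of monomials and $F_0$ is free of $Y$. Up to $O(n^{-2})$, their coefficients are polynomials in the moments of $A(u)$ which do not depend on $n$.

Next, $\langle T,J^*D\widehat F\rangle$ is the derivative of $\widehat F$ in the direction $\frac1{2\sqrt n}[Y,[Y,T]]$. By induction, starting from $\Sigma_1=n^{3/2}\tr YT_1$, each of $\Sigma_k$, $\widehat\Sigma_k$, $\E\Sigma_k$ and $L^j\Sigma_k$ is $n^{2-k/2}$ times a combination of monomials with such coefficients. By Lemma 3.1 with $F=I$, a monomial with $c$ traces contributes a tensor in $V^{\otimes k}$ of norm at most
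$$
Cn^{2-c}d^{(k-c)/2}.
$$
This is largest for $c=1$. As $nd^M\leq d$, the first two assertions follow.

Take $\chi=1$ and $\phi(z)=e^{\langle T,z\rangle}T'$ in (3.3), and compare Taylor coefficients in $T$. We find that the symmetrization in the statement equals $\kappa_k/(k-1)!$, where $\kappa_k$ is the classical cumulant tensor of $Z$. The case $k=2$ is known. For $k\geq3$, the monomials with $c\geq2$ contribute $O(\sqrt d)$. Those with $c=1$ contribute the symmetric tensor with diagonal values
$$
n^{1-k/2}(c_k+O(n^{-2}))\Tr T^k,
$$
where $c_k$ is a fixed polynomial in the moments. The error term has norm $O(1/n)$, and $\Tr T^k=0$ for odd $k$ and $T\in V$.

It remains to see that $c_k=r_k$. The same formal computation is valid with $\mathbb H$ in place of $V$. Evaluated at matrix units, it gives
$$
n^{k-1}\kappa(Y_{12},Y_{23},\ldots,Y_{k1})=c_k+O(n^{-2}),
$$
where $\kappa$ is the classical joint cumulant. For Haar conjugates of deterministic matrices with convergent moments, the left-hand side tends to the $k$th free cumulant of the limit distribution [7, Theorem 2.6]. Apply this to $A(u)\otimes I_j$ as $j\to\infty$.
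\hfill$\blacksquare$

\begin{Proposition}
There is a smooth probability density $f$ with respect to $\gamma$, supported in $\{|z|\leq Cn\}$ and invariant under conjugation by block diagonal unitaries, such that the total variation distance between $f\gamma$ and the law of $Z$ is negligible, and $\rho=\nabla\log f$ satisfies
$$
\int|\rho|^2f\,d\gamma\leq C(1+\sigma)^2,\qquad
\int|\rho-\nabla Q|^2f\,d\gamma\prec\frac{(1+\sigma)^2}p .
$$
In particular, $\KL(f\gamma\,|\,\gamma)\leq C(1+\sigma)^2$.
\end{Proposition}
\noindent{\it Proof.}
By independence, it suffices to treat one label and multiply the densities. Fix a smooth $\zeta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, and put
$$
\chi=\zeta\Big(\Tr\big(2(\Sigma-I)\big)^{4M}\Big)^{4M}.
$$
On the support of $\chi$ we have $\|\Sigma-I\|\leq1/2$. Since $n^2d^{2M}\leq d^2$, Lemma 3.2 shows that the argument of $\zeta$ is typically less than $1/2$. All functions of $Y$ below have polynomially bounded derivatives. Therefore, terms containing $1-\chi$ or a derivative of $\chi$ have negligible Sobolev norms.

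Let $f\gamma$ be the law of $Z$ under the weight $\chi/\E\chi$. The function $f$ is smooth because $Z$ is a submersion on the support of $\chi$. It is invariant because $\chi$ is.

For a tensor valued function $F$ vanishing outside the support of $\chi$, let $\mathfrak dF=D^*(J\Sigma^{-1}F)$, acting on the last argument. By Lemma 3.2 and the Leibniz rule,
\begin{equation}\tag{3.4}
\E\langle F,\nabla\phi(Z)\rangle=\E\langle\mathfrak dF,\phi(Z)\rangle,\qquad\|\mathfrak dF\|_k\leq C\|F\|_{k+1}.
\end{equation}
Subtract $\E\chi\operatorname{div}\phi$ from both sides of (3.3), and use (3.4) to remove all derivatives from $\phi$ on the right. By Lemma 3.3, we obtain $\E\chi\nabla^*\phi(Z)=\E\langle\Xi,\phi(Z)\rangle$, where
$$
\Xi=\sum_{m=2}^M\frac{\mathfrak d^{2m-1}(\chi\nabla^{2m}Q_m)}{(2m-1)!}+\Xi',\qquad\|\Xi'\|_0\leq C\sqrt d .
$$
In particular, $\|\Xi\|_0\leq C(1+\sigma)$.

Let us compare $\mathfrak d$ with $\nabla^*$. For a function $F$ of $Z$, the chain rule gives
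\begin{equation}\tag{3.5}
\mathfrak d(\chi F)=\chi\nabla^*F+\langle\Theta,F\rangle,\qquad
\Theta=D^*\big(J(\chi\Sigma^{-1}-I)\big)+(1-\chi)Z .
\end{equation}
By Lemma 3.2, $\|\Theta\|_j\prec\sqrt{dp}\,N$ for fixed $j$. Let $F=\nabla^kQ_m(Z)$ with $k\geq2$. By (3.2) and the bounds on the derivatives of $J$, each $D^jF$, as an operator defined on $V$, typically has norm $\prec\theta$. Hence $\|\langle\Theta,F\rangle\|_j\prec\sqrt d\,(1+\sigma)$. Applying (3.5) $2m-1$ times, and using (3.1) and (3.4), we get
$$
\Big\|\Xi-\chi\sum_m\nabla Q_m(Z)\Big\|_0\prec\sqrt d\,(1+\sigma).
$$

At most $2M$ derivatives fall on $\chi$ in any term of $\Xi$, so $|\Xi|\leq n^C\sqrt\chi$. Since typically $\chi=1$, both $L^2$ estimates remain true after the integrands are divided by $\chi$. Finally, $\int(\nabla^*\phi)f\,d\gamma=\int\langle\phi,\rho\rangle f\,d\gamma$. Thus $\rho(Z)$ is the conditional expectation of $\Xi/\chi$ given $Z$ under the weighted measure, and Jensen's inequality gives the two bounds. The entropy bound follows from the Gaussian logarithmic Sobolev inequality.
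\hfill$\blacksquare$

\section{Triangular factors}

For invertible $z_1,\ldots,z_p$, set $W_{p+1}=I$ and take the successive QR decompositions
$$
z_jW_{j+1}=W_jR_j,\qquad j=p,\ldots,1,
$$
where $W_j$ is unitary and $R_j$ is upper triangular with positive diagonal. Then $z_1\ldots z_p=W_1R$, where $R=R_1\ldots R_p$. The tuple $\mathbf R=(R_1,\ldots,R_p)\in V$ is conjugate to $z$ by a block diagonal unitary.

Let $\beta$ be the law of $\mathbf R$ under $\gamma$. By Bartlett's decomposition, all entries are independent under $\beta$. Those above the diagonal are standard complex Gaussian, and $\xi_{jl}=(R_j)_{ll}^2$ has the Gamma distribution of shape
$$
N_l=N(1-t_l),\qquad t_l=(l-1)/N .
$$
Since $f$ and $Q$ are invariant, the law of $\mathbf R$ under $f\gamma$ is $f\beta$, and the estimates of Proposition 3.1 hold with $\beta$ in place of $\gamma$. Under both $\beta$ and $f\beta$, typically $\|\mathbf R\|\prec\sqrt N$.

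The measure $\beta$ lives on a convex cone, and the Hessian of its potential is at least $I$. Hence it satisfies the Poincar\'e, logarithmic Sobolev and Talagrand inequalities with the same constants as $\gamma$, see [2]. We shall also use Pinsker's inequality and the standard bound
\begin{equation}\tag{4.1}
\mu(\Omega)\leq\frac{\KL(\mu\,|\,\mu_0)+\log2}{\log(1/\mu_0(\Omega))}.
\end{equation}

For a function $g$ on $[0,1]$, write $g(\mathbf t)={\rm diag}(g(t_1),\ldots,g(t_N))$. Let $\mathbf b\in V$ be the tuple whose $j$th block is diagonal with entries $b_j(t_l)\sqrt{N_l}$.

\begin{Lemma}
It holds that $|\E_\beta\nabla Q(\mathbf R)-\mathbf b|^2\leq CpN\theta^2$.
\end{Lemma}
\noindent{\it Proof.}
The $j$th block of $\nabla Q(\mathbf R)$ is
$$
\sum_{m=2}^Mr_{2m}(u_j)\,n^{1-m}\sum_\omega\E_G(\mathbf R+iG)_\omega ,
$$
where $\omega$ is as in the definition of $b_j$, and the subscript denotes the product of blocks along $\omega$. Its mean is diagonal, since $\beta$ is invariant under conjugating all $R_j$ by one diagonal unitary. It therefore suffices to show that, for a walk of length $r<2M$,
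$$
\E\big((\mathbf R+iG)_\omega\big)_{ll}=N^{r/2}\big(g_\omega(t_l)+O(N^{-1/2})\big).
$$

Separate the diagonals of the $R_j$ from $\mathbf R+iG$. What remains is a centered Gaussian family. Its only nonzero second moments pair the entry $(k,k')$ of block $(j,j+1)$ with the entry $(k',k)$ of block $(j+1,j)$, and they equal $1_{k<k'}-1=-1_{k\geq k'}$. Wick's formula gives a sum over partial pairings of the steps of $\omega$, with a diagonal entry of some $R_j$ on each unpaired step.

A pairing with $c$ pairs leaves at most $c$ free indices, with equality only if it is noncrossing. Also, $\sqrt{\xi_{jk}}-\sqrt{N_k}$ has bounded moments. Up to the allowed error, we may thus keep only noncrossing pairings and replace $\sqrt{\xi_{jk}}$ by $\sqrt{N(1-t_k)}$. The word enclosed by a pair must be balanced. A pair $x\ldots x^*$ with outer index $k$ gives minus a sum over inner indices $k'\leq k$, and a pair $x^*\ldots x$ gives minus a sum over $k'\geq k$. After normalization these are Riemann sums of polynomials. Decomposing according to the first step gives (2.1).
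\hfill$\blacksquare$\\

We now select the entries which the product remembers. Put
$$
\eta=p^{-3/4},\qquad q=p-\lceil p^{7/8}\rceil .
$$
The entry $(k,l)$ of $R_j$, where $k\leq l$, is called {\it retained} if $l-k\leq\eta N$ or $j>q$. Let $\Pi_*$ be the orthogonal projection onto the retained coordinates, the diagonal ones being real. We write $\mu_*$ for the image of a measure $\mu$ under $\Pi_*$.

Given polynomials $a=(a_1,\ldots,a_q)$, put $a_j=0$ for $j>q$ and $h_j=\sum_{i\geq j}a_i$. Let $\beta^a$ be the image of $\beta$ under the map
\begin{equation}\tag{4.2}
R_j\mapsto e^{h_j(\mathbf t)/2}R_je^{-h_{j+1}(\mathbf t)/2},\qquad j\in[p].
\end{equation}
This map multiplies $R_1\ldots R_q$ on the left by $e^{h_1(\mathbf t)/2}$ and fixes the other factors. It multiplies the entry $(k,l)$ of $R_j$ by $e^{c_{jkl}/2}$, where $c_{jkl}=h_j(t_k)-h_{j+1}(t_l)$. In particular, $c_{jll}=a_j(t_l)$.

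There are at most $p^{1/4}N^2$ retained entries with $k<l$ and $j\leq q$. Consequently, if all $a_j$ have $C^1$ norm at most $\alpha$, then the retained entries with $k<l$ satisfy
\begin{equation}\tag{4.3}
|c_{jkl}|\leq2p^{1/4}\alpha,\qquad\sum c_{jkl}^2\leq4p^{3/4}N^2\alpha^2 .
\end{equation}
From now on, $a$ denotes the particular sequence
$$
a_j=b_j+\frac1q\sum_{i>q}b_i,\qquad j\leq q .
$$
By Lemma 2.1, we have $h_1=h$ and we can take $\alpha=C\theta$.

\begin{Proposition}
It holds that $\KL\big((f\beta)_*\,|\,\beta^a_*\big)\prec p^{-1/8}(1+\sigma)^2$.
\end{Proposition}
\noindent{\it Proof.}
The density of $\beta^a_*$ with respect to $\beta_*$ is proportional to $e^{S}$, where
$$
S=\sum_{\rm retained}(1-e^{-c_{jkl}})\,|(R_j)_{kl}|^2 .
$$
The gradient $\nabla S$ has entries $(1-e^{-c_{jkl}})(R_j)_{kl}$. Put $\Phi=\Pi_*\nabla Q-\nabla S$. The numbers $c_{jkl}$ are bounded, so $\beta^a_*$ satisfies the logarithmic Sobolev inequality with a bounded constant. The logarithmic gradient of $d(f\beta)_*/d\beta_*$ is the conditional expectation of $\Pi_*\rho$ under $f\beta$, given the retained entries. The relative entropy is therefore at most
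$$
C\int|\Pi_*\rho-\nabla S|^2f\,d\beta\leq C\int|\rho-\nabla Q|^2f\,d\beta+C\int|\Phi|^2f\,d\beta .
$$
The first integral on the right is bounded by Proposition 3.1.

We estimate the second one first without the weight $f$. Note that $pN\theta^2\leq Cp^{-1/2}\sigma$ and that the rank of $\Pi_*$ is at most $C(p^{7/8}N^2+pN)$. The Poincar\'e inequality and (3.2) give
$$
\E_\beta|\Pi_*(\nabla Q-\E_\beta\nabla Q)|^2\leq({\rm rank}\,\Pi_*)\,\E_\beta\|\nabla^2Q\|^2\prec p^{-1/8}(1+\sigma)^2 .
$$
By Lemma 4.1, we can replace $\E_\beta\nabla Q$ here by $\mathbf b$. Next, $a_j-b_j$ is $O(p^{-1/8}\theta)$ for $j\leq q$ and $O(\theta)$ for $j>q$. Together with (4.3), this gives
$$
\E_\beta|\nabla S-\mathbf b|^2\leq C(p^{-1/8}\sigma^2+pN\theta^2).
$$
Hence $\E_\beta|\Phi|^2\prec p^{-1/8}(1+\sigma)^2$.

By Talagrand's inequality, $f\beta$ and $\beta$ can be coupled at mean square distance at most $C(1+\sigma)^2$. Typically both coupled tuples, and so the segment joining them, have operator norm $\prec\sqrt N$. By (3.2) and (4.3), the Lipschitz constant of $\Phi$ on this segment is $\prec p^{1/4}\theta\leq Cp^{-3/4}$. The exceptional event contributes a negligible amount, because $\Phi$ has polynomially bounded moments. Thus the same bound holds for $\int|\Phi|^2f\,d\beta$.
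\hfill$\blacksquare$\\

Let $R'=R_1\ldots R_q$, and let $\widehat R'$ be obtained from $R'$ by replacing the entries with $l-k>\eta N$ by zeros. Since all factors are upper triangular,
$$
\widehat R=\widehat R'R_{q+1}\ldots R_p
$$
is a function of the retained entries.

\begin{Lemma}
Under $f\beta$, the total variation distance between the laws of $R$ and $\widehat R$ is at most $Cp^{-1/8}(1+\sigma)^2$. Under $\beta$, it is negligible.
\end{Lemma}
\noindent{\it Proof.}
Put $R''=R_{q+1}\ldots R_{p-1}$ and write
$$
R'=\Delta'T',\qquad R''=\Delta''T'',\qquad R'R''=\Delta'\Delta''T,\qquad\widehat R'=\Delta'\widehat T',
$$
where $\Delta',\Delta''$ are diagonal and the other new matrices are upper triangular with unit diagonal. Then $\widehat R=R'R''(I+\mathcal E)R_p$, where
$$
\mathcal E=T^{-1}(\Delta'')^{-1}(\widehat T'-T')\Delta''T''
$$
is strictly upper triangular and does not depend on $R_p$. Let $\lambda=p^{1/8}$ and $\Omega=\{\|\mathcal E\|\leq e^{-\lambda/50}\}$. We claim that $\beta(\Omega^c)\leq e^{-\lambda/50}$.

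For $k<l$, the inequality $(\log\Gamma)''(y)\geq1/y$ gives
$$
\E_\beta\sqrt{\xi_{jl}/\xi_{jk}}=\frac{\Gamma(N_l+\frac12)\,\Gamma(N_k-\frac12)}{\Gamma(N_l)\,\Gamma(N_k)}\leq e^{-(l-k)/(4N)} .
$$
If $l-k>\eta N$, independence yields $\E_\beta(\Delta''_{ll}/\Delta''_{kk})\leq e^{-\lambda/5}$. So all these ratios are at most $e^{-\lambda/10}$, except with probability $N^2e^{-\lambda/10}$.

Under $\beta$, each of $R',R'',R'R''$ is distributed as the Cholesky factor of a unitarily invariant positive definite random matrix $F$. Let $\widetilde T$ be the corresponding matrix with unit diagonal. For $k<l$,
$$
\widetilde T_{kl}=F'_{kl}/F'_{kk},\qquad(\widetilde T^{-1})_{kl}=F''_{kl}/F''_{ll},
$$
where $F'$ is the Schur complement of the leading $(k-1)\times(k-1)$ block of $F$, and $F''$ is the inverse of its leading $l\times l$ block. Both are unitarily invariant. Each ratio is thus bounded in modulus by $|\upsilon|^{-2}$, where $\upsilon$ is a coordinate of a uniformly distributed top eigenvector, and $\mathbb P(|\upsilon|^2<\tau)\leq N\tau$. Therefore all entries of $T',T'',T^{-1}$ are at most $e^{\lambda/40}$ in modulus, except with probability $3N^3e^{-\lambda/40}$. Outside both exceptional events, $\|\mathcal E\|\leq N^3e^{-\lambda/40}$. As $\lambda\geq n^{\varepsilon/8}$, the claim follows.

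By (4.1), $(f\beta)(\Omega^c)\leq C(1+\sigma)^2/\lambda$. For $\tau\in[0,1]$, let $\psi_\tau$ replace $R_p$ by $(I+\tau1_\Omega\mathcal E)R_p$ and fix the other factors. This bijection preserves Lebesgue measure and all diagonal entries. The density of $f\beta$ is a function of the diagonal entries times $f(\mathbf R)e^{-|\mathbf R|^2/2}$. Differentiating it along $\psi_\tau$ and changing variables, we see that $\psi_1$ changes $f\beta$ in total variation by at most
$$
Ce^{-\lambda/50}\int|\mathbf R|\,(|\rho|+|\mathbf R|)\,f\,d\beta ,
$$
which is negligible. Since $\widehat R=R\circ\psi_1$ on $\Omega$, the first assertion follows. The second is obtained in the same way with $f=1$.
\hfill$\blacksquare$

\section{Gaussianization in total variation}

Let $R(B)$ be the upper triangular Cholesky factor of $B^*B$. It may be defined arbitrarily when $B$ is singular, which has negligible probability by Proposition 3.1. The laws of $B$ and $B_0$ are invariant under left and right multiplication by unitaries. Hence the total variation distance is the same for the products, for their singular values, for the matrices $BB^*$ and $B_0B_0^*$, and for the Cholesky factors.

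\begin{Theorem}
Assume A1--A3 and $\sigma=O(p^{1/20})$. Then, for arbitrary labels,
$$
\lim_{n\to\infty}\TV\big(R(B),\,e^{h(\mathbf t)/2}R(B_0)\big)=0 .
$$
\end{Theorem}
\noindent{\it Proof.}
By Proposition 3.1, the law of $n^{p/2}R(B)$ is within $o(1)$ of the law of $R$ under $f\beta$. Lemma 4.2 allows us to replace $R$ by $\widehat R$. Proposition 4.1 and Pinsker's inequality then allow us to replace $f\beta$ by $\beta^a$. By (4.2), the law of $\widehat R$ under $\beta^a$ is the law of $e^{h(\mathbf t)/2}\widehat R$ under $\beta$. Using Lemma 4.2 again, we replace $\widehat R$ by $R$, which under $\beta$ is distributed as $n^{p/2}R(B_0)$.
\hfill$\blacksquare$

\begin{Theorem}
Assume A1--A3 and $\sigma=O(p^{1/20}(1+s))$. Then, for arbitrary labels,
$$
\TV(BB^*,B_0B_0^*)=\erf\big(s/\sqrt8\big)+o(1).
$$
\end{Theorem}
\noindent{\it Proof.}
Passing to subsequences, we may assume that $s\to s_0\in[0,\infty]$. For any real array $(\alpha_{jl})$ tending uniformly to zero, put
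$$
\Lambda=\sum_{j=1}^p\sum_{l=1}^N\alpha_{jl}N_l\,(\log\xi_{jl}-\E_\beta\log\xi_{jl}).
$$
We have $\E_\beta\xi_{jl}^{\,y}=\Gamma(N_l+y)/\Gamma(N_l)$ and $(\log\Gamma)''(y)=1/y+O(1/y^2)$. Thus, for each fixed real $\tau$,
\begin{equation}\tag{5.1}
\log\E_\beta e^{\tau\Lambda}=\frac{\tau^2}2(1+o(1))\sum_{j,l}\alpha_{jl}^2(N_l+O(1)).
\end{equation}

Choose $\alpha_{jl}=h(t_l)/q$. Then $\Lambda$ is a function of the diagonal of $R$. Multiplication of $R$ by $e^{h(\mathbf t)/2}$ increases $\Lambda$ by
$$
\bar s^2=\frac1q\sum_lN_lh(t_l)^2 .
$$
Since $h$ has bounded degree, its $C^1$ norm is at most $C\sqrt p\,s/N\leq C$. Moreover, $N\to\infty$ if $s_0>0$. Therefore $\bar s^2$ and the sum in (5.1) are both equal to $s^2+o(1+s^2)$.

{\it Case $s_0=\infty$.} By (5.1) with $\tau=\pm1/2$, the event $\Omega=\{\Lambda>\bar s^2/2\}$ satisfies $\beta(\Omega)\leq e^{-s^2/9}$ and $\beta^a(\Omega^c)\leq e^{-s^2/9}$. It depends only on retained entries. Under our hypothesis, the entropy in Proposition 4.1 is $o(s^2)$. Thus (4.1) gives $(f\beta)(\Omega^c)\to0$, and the distance tends to one.

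{\it Case $s_0<\infty$.} By Theorem 5.1, it suffices to compute the distance between the laws of $e^{h(\mathbf t)/2}R$ and $R$ under $\beta$. By (5.1), $\Lambda$ converges in law to $N(0,s_0^2)$. If $s_0>0$, the event $\Omega$ therefore gives the asymptotic lower bound
$$
\mathbb P\big(|N(0,1)|<s_0/2\big)=\erf(s_0/\sqrt8).
$$
For $s_0=0$ this bound is trivial.

For the upper bound, use (4.2) with the constant sequence $\bar a_j=h/q$, $j\leq q$. The law of $e^{h(\mathbf t)/2}\widehat R$ under $\beta$ is the law of $\widehat R$ under $\beta^{\bar a}$. By Lemma 4.2, the distance is at most $\TV(\beta^{\bar a}_*,\beta_*)+o(1)$. Both of these are product measures. By (4.3), the relative entropy of their off-diagonal parts is $O(p^{-1/4}s^2)$. The log-likelihood ratio of their diagonal parts is
$$
\Lambda'=\sum_{j\leq q}\sum_l\Big(\big(1-e^{-h(t_l)/q}\big)\xi_{jl}-N_lh(t_l)/q\Big).
$$
Under $\beta$, this is a constant plus a combination of independent standard exponential variables with coefficients tending uniformly to zero. Its mean tends to $-s_0^2/2$ and its variance to $s_0^2$, so it is asymptotically normal. The distance between the diagonal parts equals $\E_\beta(1-e^{\Lambda'})_+$, which tends to $\erf(s_0/\sqrt8)$.
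\hfill$\blacksquare$

\begin{Remark}
{\rm The proof exhibits an asymptotically optimal test, which is linear in the logarithms of the leading principal minors of $B^*B$. The exponent $1/20$ has not been optimized. We do not determine the distance when the hypothesis on $\sigma$ fails, or when $p$ grows more slowly than every power of $n$.}
\end{Remark}

\section{Blocks of one matrix}

Suppose now that there is only one label. Then every walk is adapted, and the contributions of different cumulants to $h$ turn out to be asymptotically orthogonal. Consider the Jacobi polynomials
$$
P_m(y)=\frac1{m!}\frac{\partial^m}{\partial y^m}\big((y-1)^my^{m-1}\big).
$$
Thus $P_m$ has degree $m-1$ and leading coefficient $\binom{2m-1}m$.

\begin{Theorem}
Assume A1--A3, and let all blocks be taken from one matrix with free cumulants $r_k$. Then
$$
\TV(BB^*,B_0B_0^*)=\erf\Bigg(\frac{N\sqrt p}{4}\bigg(\sum_{m=2}^M\frac{r_{2m}^2}{m\,(p+1)^{2m-2}}\bigg)^{1/2}\Bigg)+o(1).
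$$
\end{Theorem}
\noindent{\it Proof.}
Each balanced word of length $2m$ belongs to $p+O(1)$ walks from $\mathcal W_m$. A balanced word with $v$ cyclic peaks, one of them marked, is determined by the position of the marked peak and two compositions of $m$ into $v$ parts. Hence there are
$$
\frac{2m}v\binom{m-1}{v-1}^2=2\binom mv\binom{m-1}{v-1}
$$
balanced words with $v$ cyclic peaks. By the Leibniz rule,
$$
\frac1m\sum_{v=1}^m\binom mv\binom{m-1}{v-1}(y-1)^vy^{m-v}=\frac1{m!}\frac{\partial^{m-1}}{\partial y^{m-1}}\big((y-1)^my^{m-1}\big).
$$
It follows that
$$
h(t)=p\sum_{m=2}^Mr_{2m}d^{m-1}P_m(1-t)+O(\theta).
$$
For $k\leq m$, we integrate by parts $m$ times. All boundary terms vanish, and
$$
\int_0^1P_mP_k\,y\,dy=\frac1{m!}\int_0^1(1-y)^my^{m-1}(yP_k)^{(m)}\,dy=\frac{\delta_{km}}{2m}.
$$
Consequently,
$$
s^2=(1+O(1/p))\,pN^2\sum_{m=2}^M\frac{r_{2m}^2d^{2m-2}}{2m}.
$$
In particular, $\sigma\leq Cs$, and Theorem 5.2 applies.
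\hfill$\blacksquare$

\begin{Corollary}
Under the assumptions of Theorem 6.1, fix $m\geq2$. Suppose that $r_{2k}=0$ for $2\leq k<m$ and that $r_{2m}\to r\neq0$. If $N^{2m-1}/n^{2m-3}\to c\in[0,\infty]$, then
$$
\lim_{n\to\infty}\TV(BB^*,B_0B_0^*)=\erf\Big(\frac{|r|}4\sqrt{\frac cm}\Big).
$$
\end{Corollary}
\noindent{\it Proof.}
Decrease $\varepsilon$ so that $M\geq m$. The $m$th term dominates the sum in Theorem 6.1, and $pN^2d^{2m-2}\sim N^{2m-1}/n^{2m-3}$.
\hfill$\blacksquare$

\begin{Example}
{\rm If $Y$ has eigenvalues $\pm1$ with equal multiplicities, then $r_4=-1$ and the transition takes place at $N\asymp n^{1/3}$. If its spectral distribution is $\frac14\delta_{-\sqrt2}+\frac12\delta_0+\frac14\delta_{\sqrt2}$, then $r_4=0$ and $r_6=-1$, and the transition takes place at $N\asymp n^{3/5}$.}
\end{Example}

\section{Blocks of several matrices}

For several matrices, the answer depends on the order of the labels. The set $\mathcal W_2$ contains two walks with two peaks for each $j\in[p]$, and four walks with one peak for each $j$ such that $u_j=u_{j+1}$. Therefore
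\begin{equation}\tag{7.1}
h(t)=\frac1{p+1}\Big(-t\sum_{j=1}^pr_4(u_j)+(1-2t)\sum_{j:\,u_j=u_{j+1}}r_4(u_j)\Big)+O(1/p).
\end{equation}

\begin{Corollary}
Assume A1--A3. Suppose that $r_4(u)\to r\neq0$ for every $u$, that the proportion of indices $j$ with $u_j=u_{j+1}$ tends to $\alpha$, and that $N^3/n\to c\in[0,\infty]$. Then
$$
\lim_{n\to\infty}\TV(BB^*,B_0B_0^*)=\erf\Big(|r|\sqrt{\frac{(1+2\alpha^2)\,c}{96}}\Big).
$$
\end{Corollary}
\noindent{\it Proof.}
We have $\int_0^1(\alpha(1-2t)-t)^2(1-t)\,dt=(1+2\alpha^2)/12$. By (7.1),
$$
s^2\sim\frac{r^2(1+2\alpha^2)N^3}{12n}.
$$
This is comparable to $\sigma^2$, so Theorem 5.2 applies.
\hfill$\blacksquare$\\

Thus taking all blocks from one matrix makes $s^2$ three times as large as when neighboring factors are independent. Our last result shows that multiplication can erase a deviation which is detected with certainty in the factors.

\begin{Corollary}
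Assume A1--A3 with two alternating labels $1,2$, and let $r_4(1)=-r_4(2)$ be a fixed nonzero number. If $N/\sqrt p\to\infty$ and $N\leq p^{11/20}$, then
$$
\TV(BB^*,B_0B_0^*)\to0,
$$
whereas the total variation distance between $(X_1,\ldots,X_p)$ and the tuple of Gaussian factors of $B_0$ tends to one.
\end{Corollary}
\noindent{\it Proof.}
Here $\sigma\asymp N/\sqrt p\leq p^{1/20}$. By (7.1), $h=O(1/p)$, so $s=O(Np^{-3/2})\to0$. Theorem 5.2 gives the first assertion.

By (2.1), the coefficient of $xx^*x$ in $\mathsf G$ is $-t\sqrt{1-t}$. Hence $b_j(t)=-r_4(u_j)t/(p+1)+O(p^{-2})$. Define $\Lambda$ as in the proof of Theorem 5.2, but with $\alpha_{jl}=a_j(t_l)$. It is a function of the tuple of factors, and the map (4.2) increases it by
$$
\sum_{j,l}N_la_j(t_l)^2\asymp\sigma^2\to\infty .
$$
The entropy in Proposition 4.1 is $o(\sigma^2)$. Consider the event that $\Lambda$ exceeds half of this shift. By (5.1) and (4.1), its probability tends to zero under $\beta$ and to one under $f\beta$.
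\hfill$\blacksquare$

\begin{Example}
{\rm The hypotheses on the spectra in Corollary 7.2 are satisfied by the distributions $\frac12\delta_{-1}+\frac12\delta_1$ and $\frac16\delta_{-\sqrt3}+\frac23\delta_0+\frac16\delta_{\sqrt3}$, whose fourth free cumulants are $-1$ and $1$.}
\end{Example}

\begin{thebibliography}{99}
\bibitem{1} G. Akemann, E. Strahov, Dropping the independence: singular values for products of two coupled random matrices, arXiv:1504.02047.
\bibitem{2} D. Bakry, I. Gentil, M. Ledoux, {\it Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.
\bibitem{3} V. Bally, L. Caramellino, Asymptotic development for the CLT in total variation distance, arXiv:1407.0896.
\bibitem{4} M. Brennan, G. Bresler, B. Huang, De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions, arXiv:2103.14011.
\bibitem{5} S. Bubeck, J. Ding, R. Eldan, M. R\'acz, Testing for high-dimensional geometry in random graphs, {\it Random Structures Algorithms} 49 (2016).
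\bibitem{6} D. Ch\'etelat, M. Wells, The middle-scale asymptotics of Wishart matrices, {\it Ann. Statist.} 47 (2019).
\bibitem{7} B. Collins, J. Mingo, P. \'Sniady, R. Speicher, Second order freeness and fluctuations of random matrices III. Higher order freeness and free cumulants, {\it Doc. Math.} 12 (2007).
\bibitem{8} K. Dykema, U. Haagerup, DT-operators and decomposability of Voiculescu's circular operator, {\it Amer. J. Math.} 126 (2004).
\bibitem{9} V. Gorin, Y. Sun, Gaussian fluctuations for products of random matrices, arXiv:1812.06532.
\bibitem{10} Y. Gu, D.-Z. Liu, Local statistics of singular values for products of truncated unitary matrices, arXiv:2506.14193.
\bibitem{11} D. Huang, J. Tropp, From Poincar\'e inequalities to nonlinear matrix concentration, arXiv:2006.16561.
\bibitem{12} T. Jiang, How many entries of a typical orthogonal matrix can be approximated by independent normals?, {\it Ann. Probab.} 34 (2006).
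\bibitem{13} T. Jiang, D. Li, Approximation of rectangular beta-Laguerre ensembles and large deviations, {\it J. Theoret. Probab.} 28 (2015).
\bibitem{14} R. Lenczewski, R. Sa{\l}apata, Asymptotic distributions of Wishart type products of random matrices, arXiv:1612.07041.
\bibitem{15} D.-Z. Liu, D. Wang, Y. Wang, Lyapunov exponent, universality and phase transition for products of random matrices, arXiv:1810.00433.
\bibitem{16} E. Meckes, M. Meckes, Random matrices with prescribed eigenvalues and expectation values for random quantum states, arXiv:1711.02710.
\bibitem{17} C. Newman, The distribution of Lyapunov exponents: exact results for random matrices, {\it Comm. Math. Phys.} 103 (1986).
\bibitem{18} I. Nourdin, G. Peccati, Cumulants on the Wiener space, {\it J. Funct. Anal.} 258 (2010).
\bibitem{19} M. R\'acz, J. Richey, A smooth transition from Wishart to GOE, {\it J. Theoret. Probab.} 32 (2019).
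\end{thebibliography}

\end{document}
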